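\documentclass{amsart}
\usepackage{amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Gr}{\mathrm{G}}
\newcommand{\pos}{\mathrm{Pos}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sig}{\Sigma}
\newcommand{\est}{\widehat\Sigma}
\newcommand{\inv}{^{-1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\title{Grassmannian Estimation below the Maximum Likelihood Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants, the minimax risk for estimating the parameter of a Grassmannian distribution from $n$ independent $r$-dimensional subspaces of $\R^m$ or $\C^m$, the loss being the squared Riemannian distance. For $m\ge3$, the risk is infinite when $n<\max\{3,m/r,m/(m-r)\}$, and of order $m^3/(nr(m-r))$ for every other $n$.

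At the smallest size with finite risk, no sample has a unique maximum likelihood estimate, and there is no linearly equivariant estimator. For $m=2r\ge4$, maximum likelihood needs five observations to be almost surely unique. We construct an estimator which uses three, and whose risk divided by $m$ is bounded independently of the parameter and of the dimension.
\end{abstract}
\maketitle

\section{Introduction}
Suppose that Gaussian vectors of covariance matrix $\sig$ arrive in batches of $r$, and that only the linear span of each batch is recorded. The data are then points of the Grassmann manifold $\Gr(m,r)$. Their law, studied by Chikuse \cite{chikuse}, determines $\sig$ up to a factor. How many such points are needed to estimate $\sig$?

When $r=1$, the maximum likelihood estimator is Tyler's scatter matrix \cite{tyler}, which is almost surely unique exactly when the sample size $n$ exceeds $m$ (see also \cite{amr05}). Franks and Moitra \cite{fm} gave nearly optimal finite sample bounds for it. Lau and Ramachandran \cite{lr} obtained the optimal rate in operator norm for $n\ge Cm$, with $C$ a large constant. For general $r$, Auderset, Mazza and Ruh \cite{amr} proved that the maximum likelihood estimate, which they call the Grassmannian estimate (GE), is almost surely unique when
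\begin{equation}\label{amrbound}
n>\frac{m^2}{r(m-r)}.
\end{equation}
Ciobotaru and Mazza \cite{cm} established its consistency and asymptotic normality. For the related matrix and tensor normal models, existence thresholds of the maximum likelihood estimate are studied in \cite{dkh,dm}, and its error for sufficiently large samples in \cite{forw,hc}.

We ask how far \eqref{amrbound} can be lowered if \emph{any} estimator is allowed, provided that its risk in the Riemannian distance is bounded uniformly in $\sig$. We find the exact critical size $n_*$. Below it, every estimator misses some parameter by an arbitrarily large distance, with probability arbitrarily close to one. From $n_*$ on, the minimax risk already has its large sample order, with constants independent of $m$, $r$ and $n$. For $m\ge3$, the size $n_*$ is smaller by one or two than the least $n$ satisfying \eqref{amrbound}, and it always lies in a range where maximum likelihood fails. For instance, if $m/3<r<m/2$, three observations suffice although their likelihood is almost surely unbounded. Our bounds do not concern the operator norm, and we have not optimized the constants.

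The main construction adds to the sample a \emph{fixed} flag of two subspaces, which is treated as if it had been observed. That a fixed flag can improve covariance estimation is an idea of James and Stein \cite{js}, applied to array normal models by Gerard and Hoff \cite{gh}. Our impossibility proof uses the averaging device of the Hunt--Stein theorem (see \cite{eg}). The principal difficulty is to bound the error uniformly in the dimension with only three observations. For this we prove a quantitative form of the dimension count of \cite[Proposition 2]{amr}, and apply it to the level sets of the spectrum of the estimate. The second step is modelled on the growth of balls in an expander graph. Expansion was used to bound solutions of nearly balanced scaling problems in \cite{klr,fm,lr}, whereas our samples are far from balanced.

Section 2 describes the model and the risk. Section 3 states the results and compares them with maximum likelihood in three examples. The lower bounds are proved in Section 4. Sections 5 and 6 analyse the estimator based on three observations and a flag, and Section 7 derives from it the upper bound for all $m$, $r$ and $n\ge n_*$.

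\section{The statistical problem}
\subsection{Grassmannian distributions}
Let $\F=\R$ or $\C$, $\beta=\dim_\R\F$ and $0<r<m$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $\pi_V$ for the orthogonal projector onto $V$. A standard normal matrix has independent real or circular complex centred normal entries of variance one.

The \emph{Grassmannian distribution} $\G_\sig$ is the law of the range of $\sig^{1/2}X$, where $X\in\F^{m\times r}$ is standard normal. The parameter lies in the space $\pos(m)$ of positive definite matrices of determinant $1$. Any other positive definite matrix, when used as a parameter or as an estimate, stands for its multiple in $\pos(m)$. If $U$ has law $\G_\sig$, then $U^\perp$ has law $\G_{\sig\inv}$ on $\Gr(m,m-r)$, and $AU$ has law $\G_{A\sig A^*}$ for every surjective $A:\F^m\to\F^p$ with $p>r$.

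For a subspace $W$ of any dimension, with orthonormal basis $Y$, and a positive definite $S$, put
\[
\ell_W(S)=\log\det(Y^*S\inv Y)+\frac{\dim W}m\log\det S.
\]
This function is unchanged when $S$ is multiplied by a positive number, and is convex along the geodesics of $\pos(m)$ \cite[Proposition 1]{amr}. A GE of $U_1,\ldots,U_n$ is a minimizer of $\sum_k\ell_{U_k}$. By \cite[Corollary 1]{amr}, there is a unique GE if and only if
\begin{equation}\label{criterion}
\sum_{k=1}^n\dim(U_k\cap V)<\frac{nr}m\dim V\qquad(0\ne V\ne\F^m).
\end{equation}
For invertible $A$, the difference $\ell_{AW}(ASA^*)-\ell_W(S)$ does not depend on $S$. Jacobi's identity for complementary minors gives
\begin{equation}\label{duality}
\ell_{W^\perp}(S\inv)=\ell_W(S).
\end{equation}
Finally, let $\dim V=s$, and let $\sigma_1,\ldots,\sigma_s$ be the singular values of the restriction of $\pi_{W^\perp}$ to $V$. From $\det(I-AB)=\det(I-BA)$ we get
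\begin{equation}\label{ray}
\ell_W(e^{t\pi_V})=\sum_{i=1}^s\log\bigl(\sigma_i^2+e^{-t}(1-\sigma_i^2)\bigr)+\frac{ts\dim W}m.
\end{equation}

\subsection{The minimax risk}
For positive definite $S$ and $S'$, let $h_1,\ldots,h_m$ be the logarithms of the eigenvalues of $S\inv S'$, and set
\[
\rho(S,S')^2=\sum_ih_i^2,\qquad \dist(S,S')^2=\min_{\mu\in\R}\sum_i(h_i-\mu)^2.
\]
Then $\rho$ is the usual Riemannian distance on the positive definite cone, and $\dist$ is the distance between the multiples of $S$ and $S'$ in $\pos(m)$. It is twice the distance used in \cite{amr}. Both are invariant under inversion and under $S\mapsto ASA^*$, and $\pos(m)$ is a complete CAT(0) space. We shall use the inequalities
\begin{align}
\label{expand}\rho(e^H,e^{H'})&\ge\|H-H'\|_2&&(H,H'\text{ self-adjoint}),\\
\label{contract}\rho(B^*SB,B^*S'B)&\le\rho(S,S')&&(B\text{ injective}).
\end{align}
For the first, see \cite[Chapter 6]{bhatia}. For the second, it is enough to bound the differential of $S\mapsto B^*SB$. By invariance we may take $S=I$ and $B^*B=I$, and then $\|B^*HB\|_2\le\|H\|_2$.

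An \emph{estimator} is a Borel map $\est:\Gr(m,r)^n\to\pos(m)$. It is \emph{equivariant} if replacing each $U_k$ by $AU_k$, with $A$ invertible, replaces $\est$ by $A\est A^*$. The \emph{minimax risk} is
\[
R(m,r,n)=\inf_{\est}\ \sup_{\sig\in\pos(m)}\E_\sig\dist(\est,\sig)^2,
\]
where the observations are independent with law $\G_\sig$ and the infimum is over all estimators. Passing to orthogonal complements exchanges the problems for $r$ and $m-r$, so that in the proofs we may assume $r\le m/2$.

\section{Existence of estimators with bounded risk}
Define the critical size by $n_*=2$ if $m=2$, and
\[
n_*=\max\Bigl\{3,\Bigl\lceil\frac mr\Bigr\rceil,\Bigl\lceil\frac m{m-r}\Bigr\rceil\Bigr\}\qquad(m\ge3).
\]
The following results hold in both the real and the complex case.

\begin{theorem}\label{impossible}
If $n<n_*$, then for every estimator $\est$ and every $t>0$,
\[
\inf_{\sig\in\pos(m)}\pr_\sig\bigl(\dist(\est,\sig)\le t\bigr)=0.
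\]
In particular, $R(m,r,n)=\infty$.
\end{theorem}

\begin{theorem}\label{rate}
For all $0<r<m$ and all $n\ge n_*$,
\[
c\,\frac{m^3}{nr(m-r)}\le R(m,r,n)\le C\,\frac{m^3}{nr(m-r)}.
\]
\end{theorem}

The upper bound rests on the following construction.

\begin{theorem}\label{three}
Let $m=2r\ge4$, let $a$ be the integer nearest to $m/3$, and fix any subspaces $F\subset F'$ of dimensions $a$ and $m-a$. If $U_1,U_2,U_3$ are independent with law $\G_\sig$, the function
\[
\ell_{U_1}+\ell_{U_2}+\ell_{U_3}+\Bigl(1-\frac am\Bigr)(\ell_F+\ell_{F'})
\]
has almost surely a unique minimizer $\est\in\pos(m)$. The law of $\dist(\est,\sig)$ does not depend on $\sig$, and
\[
\pr_\sig\bigl(\dist(\est,\sig)>t\sqrt m\bigr)\le e^{-cmt}\qquad(t\ge C).
\]
\end{theorem}

Before turning to the proofs, we check that the GE cannot reach the size $n_*$. The argument is the classical dimension count for representations of quivers \cite{kac}.

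\begin{proposition}\label{noge}
If $nr(m-r)\le m^2-2$, then no sample of size $n$ has a unique GE, and there is no equivariant estimator. This applies to $n=n_*$ for all $0<r<m$.
\end{proposition}
\begin{proof}
The matrices $A$ with $AU_k\subseteq U_k$ for all $k$ form an $\F$-algebra of dimension $p\ge q$, where $q=m^2-nr(m-r)\ge2$. If it were a division algebra, $p$ would divide $m$ and $r$, so $p^2$ would divide $q$, which is impossible. Hence it contains a singular matrix $A\ne0$. For small $\varepsilon>0$, the matrices $A+\varepsilon I$ are invertible and fix the sample. Their condition numbers are unbounded, so they have no common fixed point in $\pos(m)$. A unique GE, or the value of an equivariant estimator, would be such a point.

Now let $r\le m/2$ and $n=n_*$. If $n_*=3$, then $q\ge m^2/4>2$. Otherwise $n_*r\le m+r-1$, and $q\ge r^2+m-r\ge2$.
\end{proof}

\begin{example}
When $r=1$, we have $n_*=m$, while Tyler's estimator requires $m+1$ observations. The estimator of Section 7 is then $\sum_kx_kx_k^*$, where $x_k$ is the vector of $U_k$ with first coordinate $1$. This amounts to the ordinary mean and covariance of $m$ Cauchy observations in $\F^{m-1}$.
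\end{example}

\begin{example}
Let $m=2r\ge4$, so that $n_*=3$. In suitable coordinates, almost every sample of size four consists of $\F^r\oplus0$, $0\oplus\F^r$ and the graphs of $I$ and of a matrix $M$. If $E$ is a nontrivial invariant subspace of $M$, then $V=E\oplus E$ violates \eqref{criterion}. Such an $E$ always exists unless $\F=\R$ and $r=2$, where it exists with positive probability \cite[Example 2]{amr}. Thus \emph{five observations are needed for the GE to be almost surely unique, three suffice for a risk of order $m$, and with two the minimax risk is infinite.}
\end{example}

\begin{example}
Let $m/3<r<m/2$, so that again $n_*=3$. For almost all samples, $V=U_1+U_2$ satisfies
\[
\sum_{k=1}^3\dim(U_k\cap V)-\frac{3r}m\dim V=\frac{(3r-m)(m-2r)}m>0.
\]
By \eqref{ray}, \emph{the likelihood is almost surely unbounded, and yet the minimax risk is of order $m$.}
\end{example}

\section{The lower bounds}
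The obstruction below $n_*$ is a symmetry of the sample which is triangular.

\begin{lemma}\label{triangular}
Let $r\le m/2$ and $n<n_*$. There is a nonscalar positive diagonal matrix $D$ with the following property. For almost all samples, there is a lower triangular matrix $B$ with diagonal $D$, depending measurably on the sample, such that $BU_k=U_k$ for all $k$.
\end{lemma}
\begin{proof}
Either $nr<m$, or $n=2$ and $m=2r\ge4$. Let $e_m$ be the last basis vector.

In the first case, $W=\sum_kU_k$ almost surely does not contain $e_m$. Let $f$ be the multiple of the linear form $e_m^*\pi_{W^\perp}$ with $f(e_m)=1$. Then $B=I+e_mf$ is the identity on $W$, and is lower triangular with diagonal $(1,\ldots,1,2)$.

In the second case, $\F^m=U_1\oplus U_2$ almost surely. Let $P_1,P_2$ be the projectors of this decomposition, and $f$ the first coordinate. Put $u_i=P_ie_m$ and $f_i=fP_i$. The number $f(u_1)=-f(u_2)$ is a corner entry of $P_1$. It is a nonzero rational function of the sample, hence almost surely nonzero. Since $f_i(u_j)=\delta_{ij}f(u_i)$, we have
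\[
\F^m=E\oplus K,\qquad E=\langle u_1,u_2\rangle,\quad K=\ker f_1\cap\ker f_2.
\]
Let $B$ act as $2$ on $E$ and as $1$ on $K$. Both subspaces are invariant under $P_1$, so $B$ commutes with $P_1$ and preserves $U_1$ and $U_2$. Moreover $e_m\in E$ and $\ker f=K\oplus\langle e_m\rangle$. Hence $B$ acts as $2$ on $\langle e_m\rangle$, as $1$ on $\ker f/\langle e_m\rangle$, and as $2$ on $\F^m/\ker f$. It is therefore lower triangular with diagonal $(2,1,\ldots,1,2)$, which is nonscalar because $m\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{impossible}]
The group $N$ of lower triangular matrices with unit diagonal is nilpotent, hence amenable. So there are probability measures $\lambda_i$ on $N$ whose right translates satisfy $\|\lambda_i\nu-\lambda_i\|_{\rm TV}\to0$ for every $\nu\in N$.

Let $\mathbf U$ be a sample from $\G_I$, let $g$ be independent of it with law $\lambda_i$, and let $Q_{i,j}$ be the law of $gD^j\mathbf U$. This is a mixture of the sampling laws with parameters $gD^{2j}g^*$. By Lemma \ref{triangular}, $D^j\mathbf U=\nu\mathbf U$, where $\nu=D^jB^{-j}\in N$ depends on $\mathbf U$. Conditioning on $\mathbf U$ and using dominated convergence, we get for each $j$
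\begin{equation}\label{merge}
\|Q_{i,j}-Q_{i,0}\|_{\rm TV}\le\E\|\lambda_i\nu-\lambda_i\|_{\rm TV}\longrightarrow0\qquad(i\to\infty).
\end{equation}

The leading principal minors of $gD^{2j}g^*$ do not depend on $g$. As $D$ is nonscalar, the logarithm $\psi$ of one of these minors, considered as a function on $\pos(m)$, takes at $gD^{2j}g^*$ the value $\gamma j$ with $\gamma\ne0$. By \eqref{contract}, $|\psi(S)-\psi(S')|\le\sqrt m\dist(S,S')$.

Let $\eta$ be the infimum in the theorem. The event $E_j=\{|\psi(\est)-\gamma j|\le t\sqrt m\}$ then satisfies $Q_{i,j}(E_j)\ge\eta$. Given $J$, choose $J$ values of $j$ so far apart that these events are disjoint. Their $Q_{i,0}$-probabilities add up to at most $1$, so \eqref{merge} gives $J\eta\le1$. Hence $\eta=0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{rate}]
This part is a standard information argument. Let $r\le m/2$. We may give the estimator the $p=nr\ge m$ Gaussian vectors which span the observations. Take $\sig=e^H$, where $H$ is real symmetric with zero diagonal, and its $q=m(m-1)/2$ upper entries are independent centred normal of variance $1/p$.

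For self-adjoint $A_k$ and independent real standard normal $\xi_k$, one has $\E\tr\exp(\sum\xi_kA_k)\le\tr\exp(\frac12\sum A_k^2)$ \cite[Lemmas 3.4 and 4.3]{tropp}. Thus
\[
\E\tr e^H\le me^{(m-1)/2p}\le m+2q/p.
\]
The mutual information $\mathcal I$ between $H$ and the vectors is at most the mean Kullback--Leibler divergence of their law from the standard normal one. Since $\det\sig=1$, this gives $\mathcal I\le\frac{\beta p}2(\E\tr e^H-m)\le2q$. By the Gaussian rate distortion bound \cite[Chapter 10]{ct}, every estimate of the upper entries has total mean square error at least $(q/p)e^{-2\mathcal I/q}$. So, by \eqref{expand},
\[
\E\dist(\est,\sig)^2\ge\E\|\log\est-H\|_2^2\ge e^{-4}\,\frac{m(m-1)}{nr}.\qedhere
\]
\end{proof}

\section{The approximate intersection bound}
We consider random configurations $W_1,\ldots,W_5$ of subspaces of $\F^m$, with weights $w_k\le1/2$, of two types. The first is needed for Theorem \ref{three}, and the second only for large samples.
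\begin{itemize}
\item[I.] $m=2r\ge4$. The subspaces $W_1,W_2,W_3$ are uniform in $\Gr(m,r)$, the pair $W_4\subset W_5$ is a uniform flag of dimensions $a$ and $m-a$, with $a$ as in Theorem \ref{three}, and these four objects are independent. The weights are $w_1=w_2=w_3=1/2$ and $w_4=w_5=(m-a)/(2m)$.
\item[II.] $m/3\le r\le2m/3$. The five subspaces are independent and uniform in $\Gr(m,r)$, and all weights are $1/2$.
\end{itemize}
In both cases, the orthogonal complements form a configuration of the same type, up to numbering.

Let $d_\delta(V,W)$ be the number of singular values $\sigma_i\le\delta$ in \eqref{ray}. It is the largest dimension of a subspace of $V$ on which $\pi_{W^\perp}$ has norm at most $\delta$. Call a configuration \emph{$\delta$-stable} if
\begin{equation}\label{stable}
\sum_{k=1}^5w_k\Bigl(d_\delta(V,W_k)-\frac{s\dim W_k}m\Bigr)\le-\frac s{240}
\end{equation}
for all subspaces $V$ of dimension $1\le s\le m/2$. This is a quantitative form of \eqref{criterion}, and of the stability of weighted configurations in \cite{klm}.

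\begin{proposition}\label{robust}
For $0<\delta<1$, a configuration of type {\rm I} or {\rm II} fails to be $\delta$-stable with probability at most $(C\delta^{1/120})^m$.
\end{proposition}

We use the following theorem of Szarek \cite{szarek}. For $0<\delta\le1$, the real or complex Grassmannian $\Gr(m,s)$ contains a \emph{$\delta$-net} of at most $(C/\delta)^{\beta s(m-s)}$ points, in the sense that every subspace is carried onto a point of the net by a linear isometry $u$ with $\|u-I\|\le\delta$.

The first lemma bounds the probability of an approximate Schubert condition. It is important that the constant be $C^{ms}$ rather than $C^{m^2}$.

\begin{lemma}\label{smallball}
Let $W\subseteq W'$ be a uniform flag of dimensions $m_1$ and $m_1+m_2$, where $m=m_1+m_2+m_3$. Let $V$ be a fixed subspace of dimension $s=s_1+s_2+s_3\ge1$, all the summands being nonnegative integers. For $0<\delta\le1$,
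\[
\pr\bigl(d_\delta(V,W)\ge s_1,\ d_\delta(V,W')\ge s_1+s_2\bigr)\le C^{ms}\delta^{\beta\kappa},\qquad \kappa=\sum_{i<j}s_i(m_j-s_j).
\]
\end{lemma}
The case of a single subspace is obtained by taking $m_3=s_3=0$.
\begin{proof}
By invariance, we may take the flag to be a coordinate flag and $V$ to be the range of a uniform isometry $Y:\F^s\to\F^m$. Let $P$ and $P'$ be the orthogonal projectors onto $W^\perp$ and $W'^\perp$.

On the event considered, $PY$ has norm at most $\delta$ on a subspace $A$ of dimension $s_1$, and $P'Y$ has norm at most $\delta$ both on $A$ and on a subspace $A''$ of dimension $s_1+s_2$. Adding to $A$ an $s_2$-dimensional subspace of $A''\cap A^\perp$, we get $A'\supseteq A$ on which $P'Y$ has norm at most $2\delta$. Move $A'$ to a point of a $\delta$-net, and then move the image of $A$, inside that point, to a point of a second $\delta$-net. We obtain a flag $A\subseteq A'$, belonging to a fixed set of at most $(C/\delta)^{\beta\sum_{i<j}s_is_j}$ flags, such that
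\begin{equation}\label{near}
\|PY|_A\|\le4\delta,\qquad\|P'Y|_{A'}\|\le4\delta.
\end{equation}

It remains to show that, for a fixed flag, \eqref{near} has probability at most $C^{ms}\delta^{\beta q}$, where $q=\sum_{i<j}s_im_j$. We may assume that $A$ and $A'$ are spanned by initial basis vectors. Realize $Y$ through the Gram--Schmidt decomposition $X=YR$ of a standard normal $X\in\F^{m\times s}$. The upper triangular matrix $R$ is independent of $Y$, and $\|R\|=\|X\|\le C\sqrt m$ with probability at least $1/2$. When this and \eqref{near} both hold, the first $s_1$ columns of $PX$ and the next $s_2$ columns of $P'X$ have norm at most $C\delta\sqrt m$. So the sum $Z$ of the squared moduli of $q$ specified entries of $X$ is at most $C\delta^2ms$. Finally,
\[
\pr(Z\le C\delta^2ms)\le e^{Cms}\,\E e^{-\beta Z/(2\delta^2)}=e^{Cms}(1+\delta^{-2})^{-\beta q/2}\le e^{Cms}\delta^{\beta q}.\qedhere
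\]
\end{proof}

Consider now integers $0\le d_k\le s$, with $d_4\le d_5$ in type I. Let $\kappa(\mathbf d)$ be the sum of the exponents which Lemma \ref{smallball} attaches to the conditions $d_\delta(V,W_k)\ge d_k$, taken over the independent members of the configuration. Put
\[
y_k=d_k-\frac{s\dim W_k}m,\qquad y=\sum_kw_ky_k.
\]

\begin{lemma}\label{quadratic}
If $1\le s\le m/2$ and $y>-s/240$, then $\kappa(\mathbf d)\ge s(m-s)+ms/120$.
\end{lemma}
\begin{proof}
Let $\theta=s/m$. Writing $s_i=\theta m_i+x_i$, so that $\sum x_i=0$, we have
\[
\sum_{i<j}s_i(m_j-s_j)=\theta(1-\theta)\sum_{i<j}m_im_j+\sum_{i<j}\bigl((1-\theta)x_im_j-\theta m_ix_j\bigr)+\frac12\sum_ix_i^2.
\]
A single subspace $W_k$ of dimension $r$ thus contributes at least
\[
\theta(1-\theta)r(m-r)+\lambda y_k,\qquad\lambda=(1-\theta)(m-r)+\theta r\in(0,m).
\]
In type II, this gives $\kappa(\mathbf d)\ge\frac{10}9s(m-s)+2\lambda y$. Since $s(m-s)\ge ms/2$, we get $\kappa(\mathbf d)-s(m-s)\ge ms/18-ms/120$, which suffices.

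In type I, $\lambda=m/2=mw_k$ for $k\le3$. For the flag, $(m_1,m_2,m_3)=(a,b,a)$ with $|b-a|\le1$, and $(x_1,x_2,x_3)=(y_4,y_5-y_4,-y_5)$. As $m\ge4$,
\[
\sum_{i<j}m_im_j=\frac{m^2-(b-a)^2}3\ge\frac5{16}m^2.
\]
The linear term equals $\frac{a+b}2(y_4+y_5)-(\frac12-\theta)(b-a)x_2$, and the quadratic term is at least $\frac34x_2^2$. Now $\frac{a+b}2=mw_4$ and $\frac34x_2^2-\frac12|x_2|\ge-\frac1{12}$, so that
\[
\kappa(\mathbf d)\ge\Bigl(\frac34+\frac5{16}\Bigr)s(m-s)+my-\frac1{12}.
\]
Since $s(m-s)\ge3$, it follows that
\[
\kappa(\mathbf d)-s(m-s)\ge\Bigl(\frac1{16}-\frac1{36}\Bigr)\frac{ms}2-\frac{ms}{240}\ge\frac{ms}{120}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{robust}]
We may assume that $\delta$ is less than a small absolute constant, the bound being trivial otherwise. Suppose that $V$, of dimension $s$, violates \eqref{stable}, and put $d_k=d_\delta(V,W_k)$. Some point $V'$ of a fixed $\delta$-net of $\Gr(m,s)$ then satisfies $d_{2\delta}(V',W_k)\ge d_k$ for all $k$. There are at most $(s+1)^5$ lists $\mathbf d$. By independence and Lemmas \ref{smallball} and \ref{quadratic}, the probability of a violation in dimension $s$ is at most
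\[
(s+1)^5(C/\delta)^{\beta s(m-s)}\,C^{ms}\,(2\delta)^{\beta s(m-s)+\beta ms/120}\le(C\delta^{1/120})^{ms}.
\]
Summing over $s\ge1$ proves the proposition.
\end{proof}

\section{The augmented likelihood}
For a configuration as above, let $L=\sum_kw_k\ell_{W_k}$. The next statement is deterministic.

\begin{proposition}\label{location}
Let $0<\delta<1$. If the configuration and that of its orthogonal complements are both $\delta$-stable, then $L$ has a unique minimizer $S\in\pos(m)$, and
\[
\dist(S,I)\le C\sqrt m\,\log(1/\delta).
\]
\end{proposition}

Stability gives direct information only on matrices with two distinct eigenvalues. The following lemma allows us to cut an arbitrary spectrum into slices. Fix an orthonormal basis and put $\varphi(x)=L(e^{\diag x})$ for $x\in\R^m$.

\begin{lemma}\label{slices}
The partial derivatives of $\varphi$ are at most $5/2$ in absolute value. If $u$ and $v$ have nonincreasing coordinates, then $\varphi(u+v)\ge\varphi(u)+\varphi(v)$.
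\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projector onto $e^{-\diag x/2}W$. The function $x\mapsto\ell_W(e^{\diag x})$ has first derivatives $\dim W/m-P_{ii}\in[-1,1]$, which proves the first assertion. Its second derivatives are $\delta_{ij}P_{ii}-|P_{ij}|^2$. As $P_{ii}=\sum_j|P_{ij}|^2$, its Hessian evaluated on $(u,v)$ is
\[
\sum_{i<j}|P_{ij}|^2(u_i-u_j)(v_i-v_j)\ge0.
\]
Now integrate the mixed derivative of $\varphi(tu+t'v)$ over $[0,1]^2$ and use $\varphi(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{location}]
For $t\ge0$, the $i$th logarithm in \eqref{ray} is at least $\max\{-t,2\log\sigma_i\}$. Hence \eqref{stable} gives
\begin{equation}\label{growth}
L(e^{t\pi_V})\ge\frac{st}{240}-5s\log(1/\delta)\qquad(1\le s=\dim V\le m/2).
\end{equation}
By \eqref{duality} and the stability of the complements, $L(e^{t\pi_V})\to\infty$ also when $m/2<\dim V<m$. Up to a scalar matrix, every self-adjoint $H$ is a nonnegative combination of projectors onto nested subspaces. So Lemma \ref{slices} shows that $L(e^{tH})\to\infty$ for every $H\ne0$ of trace zero. The set of traceless $H$ with $L(e^H)\le0$ is closed, is star-shaped by convexity, and contains no ray. It is therefore compact, and a minimizer exists. If there were two, $L$ would be constant on the geodesic segment joining them, and by analyticity on the whole geodesic, contradicting compactness.

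Write the minimizer as $S=e^{\diag h}$ in an orthonormal basis, with $h_1\ge\cdots\ge h_m$. Let $\mu$ be a median of the $h_i$, and put
\[
N(t)=\#\{i\mid h_i>t\},\qquad T=2400\log(1/\delta).
\]
Take $t\ge\mu$ with $s=N(t)\ge1$; then $s\le m/2$. Define
\[
u_i=\min\{(h_i-t)_+,T\}.
\]
Both $u$ and $h-u$ have nonincreasing coordinates. By Lemma \ref{slices} and the minimality of $S$,
\[
\varphi(u)\le\varphi(h)-\varphi(h-u)\le0.
\]
On the other hand, let $u'$ have its first $s$ coordinates equal to $T$ and the others zero. By \eqref{growth}, $\varphi(u')\ge sT/480$. The vectors $u$ and $u'$ differ in at most $N(t)-N(t+T)$ coordinates, and by at most $T$ in each. Therefore
\[
\frac{T}{480}N(t)\le\varphi(u')-\varphi(u)\le\frac52\,T\bigl(N(t)-N(t+T)\bigr).
\]
Thus $N(t+T)\le(1-\frac1{1200})N(t)$ for all $t\ge\mu$, and
\[
\sum_i(h_i-\mu)_+^2=\int_0^\infty2\tau N(\mu+\tau)\,d\tau\le CmT^2.
\]
By \eqref{duality}, $S\inv$ is the minimizer for the orthogonal complements. The same argument therefore bounds $\sum_i(\mu-h_i)_+^2$, and $\dist(S,I)^2\le CmT^2$.
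\end{proof}

Combining Propositions \ref{robust} and \ref{location} and letting $\delta$ vary, we find that for a random configuration of either type the minimizer $S$ exists and is unique almost surely, and
\begin{equation}\label{tail}
\pr\bigl(\dist(S,I)>t\sqrt m\bigr)\le e^{-cmt}\quad(t\ge C),\qquad\E\dist(S,I)^2\le Cm.
\end{equation}

\begin{proof}[Proof of Theorem \ref{three}]
Apply $\sig^{-1/2}$ to the five subspaces $U_1,U_2,U_3,F,F'$. The observations become uniform, and the flag becomes another deterministic flag. Next apply to all five an independent uniform linear isometry $u$. The result is a configuration of type I, whatever the value of $\sig$. Minimizers correspond under $S=u\sig^{-1/2}\est\sig^{-1/2}u^*$, so that $\dist(\est,\sig)=\dist(S,I)$. The theorem follows from \eqref{tail}.
\end{proof}

\section{Construction of the estimators}
Let $r\le m/2$. We first estimate the parameter in a quotient of $\F^m$ whose dimension is comparable to $r$. This estimate provides a scalar product on each observation, and we then form the sample covariance of orthonormal bases. We need a routine estimate for Wishart matrices.

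\begin{lemma}\label{wishart}
If $X\in\F^{p\times q}$ is standard normal and $q\le p\le3q$, then $\E\rho(X^*X/p,I)^2\le Cq$.
\end{lemma}
\begin{proof}
Let $\lambda_1\le\cdots\le\lambda_q$ be the eigenvalues of $X^*X/p$. Those exceeding $1$ contribute at most $\E\sum\lambda_i=q$.

For $2\le k\le q/2$, let $X'$ consist of $q-k$ columns of $X$. By interlacing, $k/\lambda_{2k}\le p\tr(X'^*X')\inv$. A diagonal entry of $(X'^*X')\inv$ is the inverse squared distance from a column to the span of the others. It is distributed as $|\xi|^{-2}$ for a standard normal vector $\xi$ of dimension at least $k+1$, and has mean at most $1/(k-1)$. Hence $\E\lambda_i\inv\le C(q/i)^2$ for $i\ge4$. Similarly, $\lambda_1\inv\le p\tr(X^*X)\inv$ and $\E|\xi|^{-1/2}\le C$ in every dimension, so $\E\lambda_1^{-1/4}\le Cp^{1/4}q$.

Thus $\E\lambda_i^{-1/4}\le C(q/i)^2$ for all $i$. Markov's inequality gives $\E(\log\lambda_i\inv)_+^2\le C(1+\log(q/i))^2$, and the sum of these bounds is at most $Cq$.
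\end{proof}

\begin{lemma}\label{lift}
Let $m\le nr\le3m$, and let $A:\F^m\to\F^p$ be a fixed surjection with $r\le p\le3r$. Let $S$ be a random positive definite $p\times p$ matrix, which may depend on the sample. Choose a basis $X_k\in\F^{m\times r}$ of each $U_k$, and put
\begin{equation}\label{estimator}
\est=\sum_{k=1}^nX_k\bigl(X_k^*A^*S\inv AX_k\bigr)\inv X_k^*.
\end{equation}
Then $\est$ is almost surely defined and positive definite, does not depend on the bases, and
\[
\E_\sig\dist(\est,\sig)^2\le Cm+Cn\,\E_\sig\dist(S,A\sig A^*)^2.
\]
\end{lemma}
\begin{proof}
Replacing $X_k$ by $X_kB$, with $B$ invertible, leaves the $k$th term unchanged. After changing coordinates in $\F^m$ and $\F^p$ and rescaling $S$, we may therefore assume that $\sig=I$, $AA^*=I$, $\det S=1$, and that $X=(X_1,\ldots,X_n)$ is standard normal. Then $Z_k=AX_k$ is standard normal too, and $Z_k$ and $X^*$ are almost surely injective.

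Let $M$ be the block diagonal matrix with blocks $M_k=Z_k^*S\inv Z_k/p$, so that $\est$ is a multiple of $XM\inv X^*$. By \eqref{contract},
\begin{align*}
\dist(\est,I)&\le\rho(M,I)+\rho\bigl(XX^*/(nr),I\bigr),\\
\rho(M_k,I)&\le\rho(S,I)+\rho(Z_k^*Z_k/p,I).
\end{align*}
Since $\rho(M,I)^2=\sum_k\rho(M_k,I)^2$, the result follows from Lemma \ref{wishart}, applied to $X^*$ and to the $Z_k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{rate}]
We must show that $R(m,r,n)\le Cm^2/(nr)$ for $n\ge n_*$.

\emph{The critical size.} Let $n=n_*$, so that $m\le nr\le3m/2$. If $r=1$, let $A$ be the first coordinate and $S=1$. If $r\ge2$, let $A$ be the projection onto the first $2r$ coordinates, and let $S$ be the estimate of Theorem \ref{three} computed from $AU_1,AU_2,AU_3$. In both cases $\E_\sig\dist(S,A\sig A^*)^2\le Cr$. By Lemma \ref{lift}, the estimator \eqref{estimator} has risk at most $Cm$. Discarding the extra observations, we obtain the required bound for $n_*\le n\le3m/r$.

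\emph{An equivariant estimator.} Put $j=\lfloor m/r\rfloor-2$ and $n'=\max\{5,\lceil m/r\rceil\}$, and take $n_1=j+n'\le3m/r$ observations. Let $A$ be a surjection whose kernel is the sum of the last $j$ of them. Almost surely, its rank $p=m-jr$ satisfies $2r\le p<3r$. Let $S$ be the GE of $AU_1,\ldots,AU_5$. Conditionally on the last $j$ observations, the bound \eqref{tail} for type II shows that $\E_\sig\dist(S,A\sig A^*)^2\le Cr$. By Lemma \ref{lift}, formula \eqref{estimator} applied to the first $n'$ observations has risk at most $Cm$.

As the GE is equivariant, this estimator does not depend on the choice of $A$, and is itself equivariant on the set of full measure where it is defined. Its law is thus invariant under the stabilizer of $\sig$, whose only fixed point in $\pos(m)$ is $\sig$. Hence its barycenter, the unique minimizer of $\E_\sig\dist(\est,\cdot)^2$, is $\sig$.

\emph{Averaging.} We use Sturm's law of large numbers \cite[Theorem 4.7 and its proof]{sturm}. Let $Y_1,Y_2,\ldots$ be i.i.d.\ points of a complete CAT(0) space, with finite second moment and barycenter $z$. Put $S_1=Y_1$, and let $S_{k+1}$ be the point at the fraction $1/(k+1)$ of the geodesic from $S_k$ to $Y_{k+1}$. Then
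\[
\E\dist(S_k,z)^2\le\frac1k\,\E\dist(Y_1,z)^2.
\]
For $n>3m/r$, form $k=\lfloor n/n_1\rfloor\ge nr/(6m)$ disjoint groups of $n_1$ observations, and let $Y_i$ be the equivariant estimate computed from the $i$th group. The risk of $S_k$ is at most $Cm/k\le Cm^2/(nr)$.
\end{proof}

\end{document}
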